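\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SM}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\cyc}{\bigtriangleup}
\newcommand{\tp}{\intercal}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mmt}{\mathcal{T}^{\langle n,n,n\rangle}}
\newcommand{\lexlt}{<_{\mathrm{lex}}}
\newcommand{\eps}{\varepsilon}

\title{On the Resolution Complexity of Ruling Out Low-rank\\ Matrix Multiplication Tensor Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the size of resolution proofs that a three-dimensional tensor over $\F_2$ has no decomposition with $R$ terms, when each equation is encoded through partial sums of consecutive terms. For every tensor whose side length is polynomial in $R$, we prove a lower bound of $2^{R^{3/2-o(1)}}$. The exponent $3/2$ is optimal for $n\times n$ matrix multiplication when $R<n^2$. The lower bound also holds for Yang's SAT search, which imposes a symmetry group and a lexicographic canonical form. There we need $R\ge n^{3/2}$ under cyclic or cyclic + involute-sandwich symmetry, and $R\ge(3+\eps)n^2$ under cyclic + transpose symmetry.
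\end{abstract}

\section{Introduction}
Fast algorithms for matrix multiplication, starting with that of Strassen \cite{strassen}, come from short decompositions of the tensor
\[
\mmt=\sum_{0\le i,j,k<n}E_{ij}\times E_{jk}\times E_{ki},
\]
where the $E_{ij}$ are matrix units and $\times$ is the outer product. A \textit{rank-$R$ decomposition} of a tensor $T$ is a list of triplets $(A^{(r)},B^{(r)},C^{(r)})$ with
\begin{equation}\label{eq:brent}
\sum_{r=0}^{R-1}A^{(r)}_eB^{(r)}_fC^{(r)}_g=T_{e,f,g}\qquad\forall e,f,g.
\end{equation}
For $T=\mmt$, the indices $e,f,g$ are matrix positions and \eqref{eq:brent} is known as the Brent equations.

Over $\F_2$ these equations form a Boolean formula, so one can try to prove a rank lower bound by running a SAT solver until it reports unsatisfiability. Yang \cite{yang} did this for $n=3$, after shrinking the search space in two ways: the decomposition must be invariant under a small group, and it must be in a lexicographic canonical form. This ruled out rank $\le21$ for two groups of order six. For the cyclic group of order three, the solver reached rank 15 and then stalled.

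We ask how this method scales. A clause-learning solver that reports unsatisfiability produces a resolution refutation of size polynomial in its running time \cite{bks}, provided it uses no additional reasoning such as Gaussian elimination or the introduction of new variables. A resolution lower bound therefore applies to every choice of branching, learning and restart heuristics.

We show that refutations need size $2^{R^{3/2-o(1)}}$. For $R<n^2$, this is what it costs to enumerate all values of a suitable set of $O(R^{3/2})$ unknowns, so clause learning cannot improve on the exponent $3/2$ of that enumeration. Within the ranges of $R$ given below, imposing the symmetries and canonical forms of \cite{yang} does not avoid the lower bound.

\subsection{Related work}
SAT solvers have been successful at finding decompositions \cite{courtois} \cite{heule}, and so have other searches with imposed symmetry \cite{ballard} \cite{poole}. General-purpose solvers have had much more trouble proving nonexistence; see \cite{deza} for experiments with constraint programming.

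Recent progress on the $3\times3$ case has come from specialized computer-assisted arguments that restrict the tensor to subspaces \cite{wang} \cite{rudich}, and a preprint of Tomar \cite{tomar} concludes that the rank over $\F_2$ is 23. Our bounds do not concern those arguments. For large $n$, Shpilka \cite{shpilka} proved that the rank of $\mmt$ over $\F_2$ is at least $3n^2-o(n^2)$.

\subsection{Symmetries}
Each of the following maps, applied to all triplets, preserves the set of decompositions of $\mmt$:
\begin{itemize}
\item cyclic: $\cyc(A,B,C)=(B,C,A)$;
\item transpose: $\tp(A,B,C)=(C^\top,B^\top,A^\top)$;
\item involute-sandwich: $\phi(A,B,C)=(FAF^{-1},FBF^{-1},FCF^{-1})$.
\end{itemize}
Here $F$ is any involution in Jordan form: it consists of $\kappa\ge1$ diagonal blocks $\SM{1&1\\0&1}$ followed by an identity block of size $n-2\kappa$. We consider the groups
\[
G\in\{\ang{\id},\ \ang{\cyc},\ \ang{\cyc,\tp},\ \ang{\cyc,\phi}\}.
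\]
For $n=3$, the last three are the groups searched in \cite{yang}.

\subsection{Previous work}
The closest results concern the \textit{rank principle}, which is the analogue of \eqref{eq:brent} for matrices. Soltys and Urquhart \cite{soltys} reduced the pigeonhole principle to matrix identities, and Galesi, Grochow, Pitassi and She \cite{galesi} used this reduction to prove degree lower bounds. Garl\'ik, Gryaznov, Ren and Tzameret \cite{wrank} proved a size lower bound of $2^{\Omega(R)}$ for the rank principle encoded with partial sums. Their bound holds for matrices of any size, and in polynomial calculus resolution over $\F_2$, a stronger system than ours. A tensor version of the principle is studied in \cite{meta}.

We know of no earlier lower bound for \eqref{eq:brent} that grows faster than $2^{O(R)}$. A pigeonhole formula with $R$ holes has refutations of size $2^{O(R)}$, so a different source of hardness is needed.

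Ours is a sparse linear system inside \eqref{eq:brent}. We fix two factors of every triplet and let the remaining factor vary, as in the description of tangent spaces in Terracini's lemma. The main step is to choose the fixed factors so that each equation has $O(1)$ variables, while all sets of up to $R^{3/2-\eps}$ equations expand. For this we hash rows and columns separately, as is done in matrix sketching \cite{pagh}, at several aspect ratios at once.

The passage from expansion to proof size adapts known tools: the boundary argument of Ben-Sasson and Wigderson \cite{bw}, XOR substitution (due to Alekhnovich and Razborov; see \cite{bensasson}), and the covering argument behind the switching lemma of Segerlind, Buss and Impagliazzo \cite{sbi}.

\subsection{Results}
Section \ref{sec:sat} defines the instances and their \textit{encodings}. The definition covers the usual translation into CNF under any bracketing of each sum in \eqref{eq:brent}, as long as the terms stay in list order.

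\begin{theorem}\label{thm:plain}
Fix $\eps,K>0$, and let $R$ be sufficiently large. Let $T$ be any $m\times m\times m$ tensor over $\F_2$ with $m\le R^K$. Then no encoding of \eqref{eq:brent} has a resolution refutation of size less than $2^{R^{3/2-\eps}}$.

This remains true if the refutation may use, as an extra axiom, any clause that mentions at least $R^{3/2}$ distinct entries of the triplets.
\end{theorem}

The second statement allows a solver to discard partial decompositions by an arbitrary outside test, provided each one is recorded as a clause of that length.

The search in \cite{yang} solves one instance for each choice of the number of orbits of each type. To rule out rank $\le R$ it must refute all instances of total rank $\le R$, so one hard instance is enough.

\begin{theorem}\label{thm:sym}
Fix $\eps>0$, let $n$ be sufficiently large, and let $G$ be one of the four groups above. Suppose $n^{3/2}\le R\le n^3$; if $G=\ang{\cyc,\tp}$, suppose also $R\ge(3+\eps)n^2$. Then there is a $G$-symmetric instance for $\mmt$ of total rank $\le R$, with all canonical-form constraints included, no encoding of which has a resolution refutation of size less than $2^{R^{3/2-\eps}}$.
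\end{theorem}

\begin{theorem}\label{thm:upper}
Standard encodings have tree-like resolution refutations of size $2^{O(R^{3/2})}$ in the following cases:
\begin{enumerate}[(i)]
\item every plain or symmetric instance for $\mmt$ of total rank at most $R$, where $R<n^2$;
\item the plain rank-$R$ instance for all but a $2^{-R^{3/2}}$ fraction of the tensors of side length $m\ge2\sqrt R$.
\end{enumerate}
\end{theorem}

For example, the shortest resolution proof that $\mmt$ has rank at least $n^2$, in a standard encoding of the plain instance, has size between $2^{n^{3-o(1)}}$ and $2^{O(n^3)}$. Table \ref{tab:results} summarizes the bounds for symmetric searches.

\section{Notation}
\begin{itemize}
\item Vectors, matrices, tensors and linear equations are over $\F_2$. An \textit{affine form} is a sum of variables and a constant.
\item For a list $a$, we write $a_{i:}$ for the suffix starting at position $i$. Matrices are compared after flattening in row-major order, and tuples of matrices after concatenation. As in \cite{yang}, comparison of empty lists is false, and
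\begin{equation}\label{eq:lex}
(a_{i:}\lexlt b_{i:}):=(\neg a_i\land b_i)\lor\paren{a_i=b_i\ \land\ (a_{i+1:}\lexlt b_{i+1:})}.
\end{equation}
\item A \textit{resolution refutation} derives the empty clause from the clauses of a CNF by the rule $C\lor x,\ C'\lor\neg x\vdash C\lor C'$. Its \textit{size} is the number of clauses in it.
\item In the lower bound proofs, implicit constants depend only on $\eps$ and $K$.
\end{itemize}

\section{SAT Formulation}\label{sec:sat}

\subsection{Instances}
The \textit{plain instance} has the entries of $R$ triplets as its \textit{unknowns} and the equations \eqref{eq:brent} as its \textit{constraints}. The symmetric instances are those of \cite{yang}, written for general $n$.

\begin{definition}
A \textit{$G$-symmetric instance} has a prescribed number of orbits of each of the following types. Its unknowns are the entries of the orbit representatives.
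\begin{itemize}
\item \textit{Free} (any $G$): the $|G|$ images of $(A,B,C)$. The representative is lex smaller than each other member of its orbit, and the pairs $(A,B)$ of successive representatives are strictly lex increasing.
\item \textit{$\phi$-fixed} (if $\phi\in G$): the three rotations of a triplet of matrices that are constrained to commute with $F$. The lex constraints are as for free orbits.
\item \textit{Transpose} (if $\tp\in G$): the three rotations of $(S,H,H^\top)$ with $S$ symmetric. Successive $H$ are strictly lex increasing.
\item \textit{Diagonal pair} (if $|G|=6$): $(D,D,D)$ and $(D',D',D')$, where $D'$ is $D^\top$ or $FDF^{-1}$ according to $G$. We require $D\lexlt D'$, and successive $D$ are strictly lex increasing.
\item \textit{Singleton} (if $\cyc\in G$): a triplet $(D,D,D)$ fixed by $G$. Successive $D$ are strictly lex increasing.
\end{itemize}
Every matrix is constrained to be nonzero. The \textit{expanded list} contains all members of all orbits, type by type and orbit by orbit. It must satisfy \eqref{eq:brent} with $T=\mmt$, and its length is the \textit{total rank}.
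\end{definition}

For a plain instance, the expanded list is just the list of triplets.

\subsection{Encodings}
\begin{definition}\label{def:enc}
An \textit{encoding} of an instance of total rank $\le R$ is a CNF whose variables are the unknowns together with auxiliary variables. Each auxiliary variable has an \textit{intended value}, a function of the unknowns of one of these kinds:
\begin{enumerate}[(a)]
\item a sum of at most four entries of one factor of a representative;
\item a product of two or three entries from different factors of one triplet in the expanded list;
\item a sum of consecutive terms of one equation \eqref{eq:brent}, possibly wrapping around the end of the list;
\item a subformula of \eqref{eq:lex} for one of the lex constraints.
\end{enumerate}
Each clause mentions at most $R+1$ variables of kind (c). Each clause is true whenever its variables have their intended values and one constraint, which may depend on the clause, holds.

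A \textit{standard encoding} is obtained by bracketing each sum in any way, without reordering, introducing a variable and its defining clauses for each two-input gate, and asserting the constraints. A nonzero constraint is written as a single clause.
\end{definition}

\subsection{Upper bounds}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
A decision tree that always finds a falsified clause gives a tree-like refutation of no larger size. It suffices to find a violated equation by querying $O(R^{3/2})$ unknowns. We then query the $O(R)$ gates of that equation in order. A wrong gate value falsifies a defining clause at once, and if all values are right, the clause asserting the equation is falsified.

For (i), let $p=\lfloor\sqrt R\rfloor+1\le n$. Determine $A^{(r)}_{i0}$ and $B^{(r)}_{0k}$ for all $i,k<p$ and all triplets of the expanded list. Each of these entries depends on at most four unknowns. Since $p^2>R$, the vectors $(A^{(r)}_{i0}B^{(r)}_{0k})_r$ sum to zero over some nonempty set $\Gamma$ of pairs $(i,k)$. Choose $(i',k')\in\Gamma$ and determine all $C^{(r)}_{k'i'}$. The equations indexed by $((i,0),(0,k),(k',i'))$ with $(i,k)\in\Gamma$ have left sides summing to 0 and right sides summing to 1, so one is violated.

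For (ii), let $p=\lceil2\sqrt R\rceil$. A fixed $p\times p\times p$ subtensor of a random tensor has rank $\le R$ with probability at most $2^{3Rp-p^3}\le2^{-Rp}$. If its rank is larger, query the $3Rp$ unknowns in its equations.
\end{proof}

\section{An Expanding Linear System}

\subsection{Isolating cells with rectangles}
A \textit{rectangle} is a subset of $[m]^2$ that is the Cartesian product of a set of rows and a set of columns. It \textit{isolates} a cell of $S\subseteq[m]^2$ if it contains exactly one cell of $S$. Rectangles in a list are counted with multiplicity.

\begin{lemma}\label{lem:rect}
For all positive integers $t,K'$ there is a constant $d$ with the following property. For all sufficiently large integers $q$ and all $m\le q^{K'}$, there is a list of $dq^{t+3}$ rectangles such that
\begin{itemize}
\item every cell of $[m]^2$ lies in exactly $d$ of them;
\item for every $S\subseteq[m]^2$ with $|S|\le q^t$, at least $|S|$ of them isolate a cell of $S$.
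\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta=3^{-t-1}/16$ and $J=(K'+1)/\theta$. We first choose functions $h_{i,j}:[m]\to[q^{i+1}]$ for $0\le i\le t+1$ and $j\in[J]$. Given an ordered set $X\subseteq[m]$, call $(x,j)$ a \textit{repeat} at level $i$ if $x$ has the same value under $h_{i,j}$ as an earlier element of $X$. The number of repeats is $J|X|-\sum_j|h_{i,j}(X)|$, whatever the order. We require that
\begin{equation}\label{eq:hash}
\text{every $X$ with $|X|\le q^i$ has at most $\theta J|X|$ repeats at level $i$.}
\end{equation}
Choose the functions at random and reveal their values on $X$ one at a time. Each value is a repeat with conditional probability at most $1/q$, so $X$ violates \eqref{eq:hash} with probability at most $2^{J|X|}q^{-\theta J|X|}$. The sum over $i$ and nonempty $X$ is at most $(t+2)\sum_{x\ge1}(2^J/q)^x$, which is less than 1 for large $q$. Hence suitable functions exist.

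For $0\le i\le t$, the rectangles of \textit{shape} $i$ are
\[
\{(f,g):h_{t+1-i,j}(f)=u,\ h_{i,j'}(g)=v\},\qquad j,j'\in[J],\ u\in[q^{t+2-i}],\ v\in[q^{i+1}].
\]
There are $J^2q^{t+3}$ of each shape, and each cell lies in $J^2$ of each shape. Take $d=(t+1)J^2$.

Let $0<|S|\le q^t$. The \textit{degree} of a row is its number of cells in $S$. For $0\le i\le t$, let $S_i$ consist of the cells of $S$ whose row has degree in $(q^{i-1},q^i]$. Let $i$ be the least index with $|S_i|\ge3^{i-t-1}|S|$; it exists because these thresholds sum to less than $|S|$. Then
\begin{equation}\label{eq:level}
|S|\le3^{t+1}|S_i|,\qquad |S_0|+\dots+|S_i|\le\tfrac32|S_i|.
\end{equation}
We use only rectangles of shape $i$.

List the rows of degree greater than $q^{i-1}$ as $f_1,f_2,\dots$, with degrees $d_1\ge d_2\ge\cdots$. There are at most $q^{t+1-i}$ of them. Let $c_a$ be the number of $j$ for which $(f_a,j)$ is a repeat at level $t+1-i$. Applying \eqref{eq:hash} to each prefix gives $c_1+\dots+c_b\le\theta Jb$ for all $b$. Summation by parts then gives $\sum_ac_ad_a\le\theta J|S|$.

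For $(f,g)\in S_i$, call $((f,g),j,j')$ \textit{good} if $(f,j)$ is not a repeat in this list of rows, and $(g,j')$ is not a repeat at level $i$ among the columns that $S$ occupies in row $f$. The first condition fails at most $\theta J^2|S|$ times. Since these rows have degree at most $q^i$, the second fails at most $\theta J^2|S_i|$ times. By \eqref{eq:level}, at least $\frac78J^2|S_i|$ triples are good.

Each good triple determines the rectangle with indices $j,j'$ that contains its cell. Different good triples determine different members of the list. None of these rectangles contains a cell of $S_{i'}$ with $i'>i$, because the rows of such cells come earlier in the order. By \eqref{eq:level}, they have at most $\frac32J^2|S_i|$ incidences with $S$ in total. Each has at least one, so the number with exactly one is at least
\[
\paren{2\cdot\tfrac78-\tfrac32}J^2|S_i|=\tfrac14J^2|S_i|\ge|S|.\qedhere
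\]
\end{proof}

\subsection{Fixing two factors}
\begin{definition}
Let $u_\tau,v_\tau\in\F_2^m$ be the indicator vectors of the two sides of the $\tau$th rectangle in Lemma \ref{lem:rect}. For a tensor $T$ of side length $m$, let $\Phi(T)$ be the system
\begin{equation}\label{eq:linear}
\sum_\tau\paren{x_\tau\times u_\tau\times v_\tau+u_\tau\times y_\tau\times v_\tau+u_\tau\times v_\tau\times z_\tau}=T.
\end{equation}
Its variables, the entries of $x_\tau,y_\tau,z_\tau$, are called \textit{base variables}.
\end{definition}

This system is linear and has $3d$ variables in each equation. Call a linear system \textit{$s$-expanding} if, for every set $Q$ of at most $s$ equations, at least $|Q|/4$ variables occur in exactly one equation of $Q$.

\begin{lemma}\label{lem:expand}
$\Phi(T)$ is $s$-expanding for $s=q^{3t/2}/2$.
\end{lemma}

\begin{proof}
View $Q$ as a subset of $[m]^3$. A \textit{slice} of $Q$ is obtained by fixing one coordinate, and it is \textit{light} if it has at most $q^t$ cells. In each direction, at most $|Q|/q^t$ slices are not light. So at most $|Q|^3/q^{3t}\le|Q|/4$ cells of $Q$ lie in no light slice. Hence the light slices in some one direction, say the first, contain at least $|Q|/4$ cells.

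The variable $(x_\tau)_e$ occurs in exactly one equation of $Q$ if rectangle $\tau$ isolates a cell of slice $e$. Apply Lemma \ref{lem:rect} to each light slice and add up.
\end{proof}

\subsection{From expansion to refutation size}
Given a linear system $\Phi$, let $\widehat\Phi$ be obtained by replacing each base variable $v$ with the sum $v^1+v^2+v^3$ of three \textit{copies}. An affine form in the copies \textit{touches} $v$ if it contains a copy of $v$. It is \textit{$c$-local} if it touches at most $c$ base variables and does not contain all three copies of any of them.

A \textit{random restriction} acts independently on each base variable. It leaves one uniformly chosen copy free and gives the other two uniform random values.

\begin{lemma}\label{lem:kill}
For every $c$ there is $\gamma>0$ with the following property. If a set of $c$-local forms touches at least $U$ base variables in total, then after a random restriction the forms have a common zero with probability at most $e^{-\gamma U}$.
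\end{lemma}

\begin{proof}
The \textit{support} of a form is the set of base variables it touches. Start with $W_0=\emptyset$. Let $M_j$ be a maximal family of the forms whose supports outside $W_j$ are nonempty and pairwise disjoint, and let $W_{j+1}$ be the union of $W_j$ with these supports. By maximality, every support not contained in $W_j$ meets $W_{j+1}\setminus W_j$. Thus $W_c$ contains every support, and $|W_c|\ge U$.

Put $p=3^{-c}/2$ and $\Lambda=12c/p$. Let $j\ge0$ be least with $|W_{j+1}|\ge U\Lambda^{j+1-c}$. Then $|W_j|\le|W_{j+1}|/\Lambda$, and so $|M_j|\ge|W_{j+1}|/(2c)$.

Fix values for all copies of the variables in $W_j$, and consider a form in $M_j$. With probability at least $3^{-c}$ it contains no free copy of a variable outside $W_j$. In that case its value is a uniform bit. So it becomes the constant 1 with probability at least $p$, independently of the other forms in $M_j$. A union bound over the fixed values shows that a common zero exists with probability at most
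\[
8^{|W_j|}(1-p)^{|M_j|}\le\exp\paren{\frac{3|W_{j+1}|}{\Lambda}-\frac{p|W_{j+1}|}{2c}}=\exp\paren{-\frac{p|W_{j+1}|}{4c}}.
\]
Take $\gamma=p\Lambda^{-c}/(4c)$.
\end{proof}

\begin{lemma}\label{lem:size}
Let $\Phi$ be $s$-expanding. Substitute a $c$-local form for each variable of a CNF. Suppose each clause then either follows from at most $s/2$ equations of $\widehat\Phi$, or touches more than $s/8$ base variables. Then the CNF has no resolution refutation of size less than $e^{\gamma s/8}$.
\end{lemma}

\begin{proof}
Suppose it has one. After substitution, a clause is false exactly when the forms of all its literals vanish. By Lemma \ref{lem:kill} and a union bound, some restriction makes every clause of the refutation that touches more than $s/8$ base variables identically true. Apply it. The system $\widehat\Phi$ becomes $\Phi$ with new right-hand sides, which is still $s$-expanding.

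For a clause $C$ of the refutation, let $\mu(C)$ be the least number of restricted equations that imply the restricted clause. Initial clauses have $\mu\le s/2$, and the value of $\mu$ on a resolvent is at most the sum of its values on the premises. Any $s$ or fewer equations have a common solution, since we can repeatedly remove an equation containing a variable that the others lack. So the empty clause has $\mu>s$. The first clause $C$ with $\mu(C)>s/2$ therefore has $\mu(C)\le s$.

Let $Q$ be a smallest set of equations implying $C$, and let $v$ occur in exactly one equation $E$ of $Q$. Some assignment satisfies $Q\setminus\{E\}$ and falsifies $C$. It must violate $E$, so flipping $v$ makes it satisfy $Q$, and hence $C$. Thus the restricted clause depends on every such $v$. There are at least $|Q|/4>s/8$ of them, contrary to the choice of restriction.
\end{proof}

\section{Lower Bounds}
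Choose an integer $t\ge9$ with $\frac{3t}{2(t+4)}>\frac32-\eps$, and put
\[
q=\lfloor R^{1/(t+4)}\rfloor,\qquad s=q^{3t/2}/2.
\]
Then $s/R$ and $s/R^{3/2-\eps}$ tend to infinity, while $s=o(R^{3/2})$. Lemmas \ref{lem:rect} and \ref{lem:expand} apply to all $m\le R^K$, with $K'=\lceil2(t+4)K\rceil$. For Theorem \ref{thm:sym} we take $K=2$. It remains to find substitutions to which Lemma \ref{lem:size} applies.

\subsection{Substituting for triplets and partial sums}
\begin{definition}
Let $T'$ be a tensor on a coordinate set $\Omega$, and let $\Omega$ be colored with $k$ colors. Choose one of the rank-one summands of $\Phi(T')$ in \eqref{eq:linear}, a color, and a \textit{phase} $i\in\{1,2,3\}$. In the variable factor of the summand, replace each entry $v$ by $v^i$ if its coordinate has the chosen color, and by 0 otherwise. Write the result as $A\times B\times C$.

Split each factor into four \textit{shares}: choose $A_1,A_2,A_3$ uniformly at random from $\F_2^\Omega$, set $A_4=A+A_1+A_2+A_3$, and do the same independently for $B$ and $C$. The 64 triplets $(A_a,B_b,C_c)$ form a \textit{packet}. We list them starting with $(A_1,B_1,C_1)$, with $a$ varying fastest.

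The \textit{run} for $T'$ lists all packets of phase 1, then of phase 2, then of phase 3, with independent shares for different packets.
\end{definition}

A run has $O(kq^{t+3})=O(kR/q)$ triplets. A packet sums to $A\times B\times C$, so the run sums to the left side of $\widehat\Phi(T')$. Once the random bits are fixed, each triplet has at most one nonconstant factor. Later we will add constants to the factors without changing the sum of any packet, and we still call the result a run.

\begin{lemma}\label{lem:sums}
Suppose a substitution makes the expanded list consist of constant triplets and one or two runs on disjoint variables. In the run for $T'$, let each triplet be expanded into its images under a group $H$, which is $\ang{\id}$, $\ang{\cyc}$ or $G$. Suppose the constant triplets and the tensors $\sum_{h\in H}h(T')$ add up to the target tensor. Let $\widehat\Phi$ be the union of the systems $\widehat\Phi(T')$. Then:
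\begin{itemize}
\item each equation \eqref{eq:brent} follows from $O(1)$ equations of $\widehat\Phi$;
\item each unknown, and each variable of kind (a), (b) or (c), has an $O(1)$-local form that equals its intended value whenever certain $O(1)$ equations of $\widehat\Phi$ hold.
\end{itemize}
\end{lemma}

\begin{proof}
An entry of $M^\top$ or $FMF^{-1}$ is a sum of at most four entries of $M$. Only one factor of a triplet is nonconstant, so unknowns and variables of kinds (a) and (b) are affine forms in at most four copies, all of one phase. These forms are local.

Fix an equation \eqref{eq:brent} and a run. For any tensor $Y$, the corresponding entry of $\sum_{h\in H}h(Y)$ is a sum of $O(1)$ entries of $Y$, at positions independent of $Y$. Let $\lambda$ be the total contribution of the run to the equation, plus that entry of $\sum_{h\in H}h(T')$. Then $\lambda=0$ is the sum of the $O(1)$ equations of $\widehat\Phi(T')$ at those positions. This proves the first claim.

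Now take a sum of consecutive terms of the equation. The packets that it contains entirely contribute only copies occurring in the same $O(1)$ equations. It contains at most two packets partially, and these supply $O(1)$ terms. So the sum is an affine form in $O(1)$ copies.

It remains to eliminate one copy of each base variable. The sum has two endpoints, so in each run some phase lies entirely inside it or entirely outside it. If the phase lies outside, its copies do not occur. If it lies inside, adding $\lambda$ cancels all its copies. Doing this for each run gives a local form, which equals the sum whenever the forms $\lambda$ vanish.
\end{proof}

\subsection{No symmetry}
\begin{proof}[Proof of Theorem \ref{thm:plain}]
Suppose a refutation of size less than $2^{R^{3/2-\eps}}$ is given. Substitute the run for $T$, with one color, for the first $o(R)$ triplets. Divide the remaining triplets into groups of two or three. Within a group, use common random second and third factors, and first factors that are uniformly random subject to having sum zero. Each group sums to zero, so Lemma \ref{lem:sums} applies for every choice of the random bits. By Definition \ref{def:enc}, each clause of the encoding then follows from $O(R)\le s/2$ equations of $\widehat\Phi(T)$.

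Consider an extra axiom used in the refutation. Which unknowns become constants does not depend on the random bits, so there are two cases.
\begin{itemize}
\item At least $R^{3/2}/2$ of its unknowns become nonconstant. Each base variable is touched by $3\cdot16$ unknowns, so the axiom touches at least $R^{3/2}/96>s/8$ base variables.
\item At least $R^{3/2}/2$ of its unknowns become constants. Each of these is a uniform bit. Classify them by packet or padding group, by factor, and by coordinate. A class has at most 64 members, and different classes are independent. So the axiom acquires a true constant literal except with probability at most $2^{-R^{3/2}/128}$.
\end{itemize}
By a union bound, we can fix the random bits so that all axioms in the second case become true. Lemma \ref{lem:size}, applied to the encoding together with the extra axioms used, now gives size at least $e^{\Omega(s)}>2^{R^{3/2-\eps}}$, a contradiction.
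\end{proof}

\subsection{Imposed symmetry}\label{sec:sym}
We now construct the instance for Theorem \ref{thm:sym}. Let $\ell=8+2\lceil\log_2R\rceil$, which is less than $n$ for large $n$. The \textit{corner} is the set of matrix positions $(i,j)$ with $i,j<\ell$. Since $\ell$ is even, transposition and conjugation by $F$ act separately on the entries inside and outside the corner. We will use the corner to satisfy all the lex constraints.

\paragraph{A symmetric decomposition.}
If $\phi\notin G$, put $P=I$. Otherwise let $P$ have $\kappa$ diagonal blocks $\SM{0&1\\1&1}$ followed by an identity block. Then $P^{-1}FP$ is the matrix of the permutation $\pi$ that exchanges $2a$ and $2a+1$ for each $a<\kappa$.

Put $E'_{ij}=PE_{ij}P^{-1}$. The triplets $(E'_{ij},E'_{jk},E'_{ki})$ decompose $\mmt$, and $G$ permutes them: $\cyc$ rotates $(i,j,k)$, $\tp$ exchanges $j$ and $k$, and $\phi$ applies $\pi$ to all three indices. For trivial $G$, every orbit is free. Otherwise the types are as follows:
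\begin{itemize}
\item if $i=j=k$, the orbit is a singleton or a diagonal pair;
\item if $\tp\in G$ and exactly two indices are equal, the orbit has transpose type, with $S=E_{aa}$ and $H=E_{ab}$ for some $a\ne b$;
\item if $\phi\in G$ and the indices are all at least $2\kappa$ but not all equal, the orbit is $\phi$-fixed;
\item all other orbits are free.
\end{itemize}

Remove every free or $\phi$-fixed orbit for which at most one of the three indices $i,j,k$ is less than $\ell$. We call the other orbits \textit{kept}. They contain at most $3\ell^2n+n=o(R)$ triplets, plus at most $3n^2$ more if $\tp\in G$.

Let $T_\id$ be the sum of the tensors of one representative from each removed free orbit. Its coordinate set $\Omega_\id$ consists of all positions outside the corner. Define $T_\phi$ in the same way from the removed $\phi$-fixed orbits, if there are any. Its coordinate set $\Omega_\phi$ consists of the positions $(i,j)$ outside the corner with $i,j\ge2\kappa$. Every matrix supported on $\Omega_\phi$ commutes with $F$.

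We replace the removed orbits by free orbits represented by the triplets of the run for $T_\id$, and $\phi$-fixed orbits represented by the triplets of the run for $T_\phi$. The runs use a coloring with $k=O(\log^2R)$ colors, chosen in Lemma \ref{lem:lex}. They add $o(R)$ to the total rank, which is therefore at most $R$. This determines the number of orbits of each type, and hence the instance.

\paragraph{Tags.}
So far the matrices in a run vanish on the corner. Number the triplets of each run $\nu=0,1,\dots$, and add $(\alpha_\nu,I_\ell,I_\ell)$ to triplet $\nu$. Here $I_\ell$ is the identity on the corner and zero elsewhere. The matrix $\alpha_\nu$ is zero except as follows:
\begin{itemize}
\item in row 0, the columns $1,3,\dots,\ell-1$ contain $0,1,1,1$ followed by the $\lceil\log_2R\rceil$ binary digits of $\nu$, most significant first;
\item in the run for $T_\id$, the entry $(1,0)$ is 1.
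\end{itemize}
We have $\alpha_{4a}+\dots+\alpha_{4a+3}=0$, and four copies of $I_\ell$ sum to zero. Summing a packet first over its first index and then over the other two shows that its sum is unchanged. So the hypotheses of Lemma \ref{lem:sums} hold.

\paragraph{The canonical form.}
The tags make every matrix in a run nonzero. Both $I_\ell$ and $E_{0j}$ with $j$ odd commute with $F$, so the representatives of $\phi$-fixed orbits still commute with $F$.

A tagged representative $(A,B,C)$ begins with $A_{00}=A_{01}=0$. Any member of its orbit whose first factor comes from $B$ or $C$ begins with 1. The remaining cases occur only for free orbits: $A^\top$ begins with $0,1$, and $FAF^{-1}$ begins with $A_{00}+A_{10}=1$. Thus the representative is strictly lex smallest in its orbit. The digits of $\nu$ make the representatives of a run strictly increasing.

For kept orbits other than those of transpose type, take the lex smallest member as representative. Within each type, the kept orbits have distinct sorting keys $(A,B)$, $H$ or $D$, so they can be sorted strictly. Every tagged first factor begins with $0,0,0,1,0,1,0,1$, whereas a row of $E'_{ij}$ has at most two ones. Hence each kept orbit sorts before or after the entire run of its type, if there is one.

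All constraints other than \eqref{eq:brent} therefore hold for every value of the copies.

\subsection{Auxiliary variables of the lex constraints}
Each comparison is now decided by a constant prefix. However, \eqref{eq:lex} also names the comparisons of all suffixes, and a refutation may use those variables. We choose the colors and shares to make them local as well.

\begin{lemma}\label{lem:lex}
There are a coloring with $O(\log^2R)$ colors and a choice of shares for which the intended value of every variable of kind (d) is an $O(1)$-local affine form.
\end{lemma}

\begin{proof}
Consider a comparison $a\lexlt b$ involving a triplet of a run; all other comparisons are constant. Its copies come from a single packet, because the first triplet of each packet is constant.

Call a list position $i$ \textit{active} if $a_i+b_i$ depends on the random bits of the shares. The lists consist of two or three matrices each. Apart from tags, two matrices in the same slot are related in one of these ways:
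\begin{itemize}
\item They are the same share. Then no position is active.
\item They are a share $M$ of the run for $T_\id$ and its image $M^\top$ or $FMF^{-1}$. Outside the corner, $a_i+b_i$ is a fixed linear function of $M$. Either this function is zero or the position is active.
\item They come from different shares, or from a share and a kept orbit. Two different shares are independent and uniform, so the active positions are exactly the coordinate set of the run. Both matrices are constant elsewhere.
\end{itemize}
In every case, at an inactive position either $a_i=b_i$ identically or both are constants. Moreover, there are only $O(1)$ possible patterns of active positions in a comparison, and they do not depend on the coloring.

Pair the matrix indices as $\{0,1\},\{2,3\},\dots$, which divides a matrix into blocks of size at most $2\times2$. A \textit{class} is the union of a block and its transpose. An entry of $M$, $M^\top$ or $FMF^{-1}$ depends only on the entries of $M$ in its class. Each class accounts for at most 24 positions of a list.

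Let $w=96\lceil\log_2R\rceil$. A \textit{window} of a pattern consists of the first $w$ active positions from some point on, or all the remaining ones if there are fewer. It \textit{covers} the classes of its positions. Join two matrix positions by an edge if one window of one possible pattern covers both. This graph has degree $O(w^2)$, so it has a proper coloring with $O(w^2)$ colors. We use this coloring. A packet has one copy for each coordinate of a single color, so the entries in any window of any comparison involve at most one copy.

A window of length $w$ meets at least $w/24-1$ classes that carry no copy. Choose one of its positions in each of these classes. The corresponding bits $a_i+b_i$ are independent and uniform. So, except with probability at most $2R^{-4}$, the window contains a position at which $a_i$ and $b_i$ are different constants. There are $O(Rn^2)$ windows over all comparisons. We can therefore fix the shares so that every window of length $w$ contains such a position.

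Now a suffix comparison is decided by constants and the entries of its first window, so it depends on at most one copy. The same holds for $\neg a_i\land b_i$, for $a_i=b_i$, and for
\[
\paren{a_i=b_i\ \land\ (a_{i+1:}\lexlt b_{i+1:})}=\paren{a_i=b_i\ \land\ (a_{i:}\lexlt b_{i:})}.
\]
A Boolean function of one copy is a local affine form. The remaining subformulas are single entries or their negations, which are local too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Take the instance and substitution of Section \ref{sec:sym}, with the colors and shares of Lemma \ref{lem:lex}. Let $\Phi$ be the union of $\Phi(T_\id)$ and, if present, $\Phi(T_\phi)$. These systems have disjoint variables, so $\Phi$ is $s$-expanding by Lemma \ref{lem:expand}.

By Lemmas \ref{lem:sums} and \ref{lem:lex}, every variable of an encoding has an $O(1)$-local form. The form always equals the intended value, except for kind (c), where $O(1)$ equations of $\widehat\Phi$ are needed. Every constraint either holds identically or follows from $O(1)$ equations. Hence each clause follows from $O(R)\le s/2$ equations, and Lemma \ref{lem:size} gives refutation size at least $e^{\Omega(s)}>2^{R^{3/2-\eps}}$.
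\end{proof}

\section{Conclusion}
For the encodings considered here, ruling out rank $R$ by resolution takes $2^{R^{3/2-o(1)}}$ steps, and the symmetries and canonical forms of \cite{yang} leave this bound intact in the ranges of Table \ref{tab:results}. The result is asymptotic. Its constants are far too weak to predict running times for $n=3$.

Three questions remain. First, for $R\ge n^2$ we have no matching upper bound. When $R=\Theta(n^2)$ and the plain instance is unsatisfiable, the shortest refutation of a standard encoding has size between $2^{n^{3-o(1)}}$ and the exhaustive-search bound $2^{O(n^4)}$.

Second, Lemma \ref{lem:sums} uses the fact that partial sums consist of consecutive terms. We do not know whether the symmetric bound survives when every equation may order its terms differently.

Finally, our hard subsystem is linear, so the proof does not apply to solvers that reason freely with parities. Exponential lower bounds for resolution over parities have recently become available for other formulas \cite{braun} \cite{pang}. It would be useful to know whether that system can refute \eqref{eq:brent} for $\mmt$ and $R<n^2$ in size $2^{R^{1+o(1)}}$, since by Theorem \ref{thm:plain} resolution cannot.

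\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
symmetry group & size $\ge2^{R^{3/2-\eps}}$ for some instance if\dots & size $2^{O(R^{3/2})}$ for all instances if\dots\\
\hline
$\ang{\id}$, $\ang{\cyc}$ & $n^{3/2}\le R\le n^3$ & $R<n^2$\\
\hline
$\ang{\cyc,\tp}$ & $(3+\eps)n^2\le R\le n^3$ & $R<n^2$\\
\hline
$\ang{\cyc,\phi}$ & $n^{3/2}\le R\le n^3$ & $R<n^2$\\
\hline
\end{tabular}
\caption{Resolution size for standard encodings of the symmetric instances for $\mmt$ of total rank $\le R$, for fixed $\eps>0$ and large $n$. A satisfiable instance has no refutation and meets the lower bound trivially.}
\label{tab:results}
\end{table}

\end{document}
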